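# Tight Bounds for Parallel Boosting of Linear Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio (2013) learned a Euclidean $\gamma$-margin halfspace in about $1/\gamma$ parallel steps. They also proved that boosting an arbitrary weak learner takes $\Omega(1/\gamma^2)$ stages, however many calls a stage makes. We determine the number of stages when the weak learner is still an adversarial black box but returns real-valued linear functions of norm at most one.

We first use their filtering model, extended to let the booster use exact statistics of the hypotheses it has received. In Euclidean space of unrestricted dimension, $\Theta(\log(1/\varepsilon)/\gamma)$ stages are necessary and sufficient for error $\varepsilon\in[e^{-1/\gamma},1/16]$. The upper bound uses one call per stage and outputs a halfspace. The lower bound allows unlimited parallel calls. For fixed error and any infinite-dimensional Banach space, the answer is $\gamma^{-2p/(3p-2)+o(1)}$, where $p$ is the supremal Rademacher type of the dual space.

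We then let the booster reweight a training sample arbitrarily, with $N$ calls per stage. For Euclidean margins, constant error and a large enough sample, the answer is $\Theta(\min\{1/\gamma,\ 1+1/(\gamma^2\log N)\})$. All the lower bounds are unconditional.

**Keywords:** boosting, parallel learning, large-margin halfspaces, oracle complexity, Rademacher type

## 1. Introduction

A standard way to learn a large-margin halfspace is to boost a weak learner that returns linear functions (Servedio, 2002, 2003). We study this method in a real Banach space $X$ with dual $X^*$, writing $B_X$ and $B_{X^*}$ for the unit balls. The main example is Euclidean space.

**Definition 1** *A* $\gamma$-margin instance *is a finitely supported distribution $\mathcal P$ on $B_X\times\{-1,1\}$ such that some $w\in B_{X^*}$ has $y\,w(x)\ge\gamma$ throughout the support. The* advantage *of $v\in X^*$ under a distribution $D$ is $\mathbf E_D[y\,v(x)]$. A* linear $\gamma$-weak learner *maps every distribution on the support of $\mathcal P$ to some $v\in B_{X^*}$ with advantage at least $\gamma$.*

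None of our stage bounds depends on the size of the support.

Long and Servedio (2013) proved two results about this subject. Accelerated gradient descent learns Euclidean halfspaces in $\mathbf R^n$ in parallel time $\tilde O(1/\gamma)+O(\log n)$. Boosting an arbitrary weak learner needs $\Omega(\log(1/\varepsilon)/\gamma^2)$ stages, even with unlimited parallelism. In their Section 1.2.2 they take the second result as evidence that speedups like the first are beyond the reach of boosting alone. Their hard weak learner, however, does not obey the Euclidean normalization. This leaves a question between the two results.

> **Main Question:** How many stages are needed to boost a black-box *linear* weak learner, and do parallel calls reduce this number?

We use the following model.

**Definition 2 (Filtering booster)** *In each stage the booster submits filters $\alpha(x,y)\in[0,1]$ with $\mathbf E_{\mathcal P}\,\alpha>0$. For each filter it receives the weak learner's answer on the distribution proportional to $\alpha\mathcal P$. A filter must be a function of $y$ and of the values at $x$ of hypotheses from earlier stages. The final classifier is a possibly randomized function of the values of all hypotheses received.*

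*The choice of these functions may depend on the functionals received so far, and on the joint law of their values and the label. A* sequential *booster submits at most one filter per stage. A* parallel *booster submits any number.*

This is Definition 17 of Long and Servedio with two changes. Hypotheses are real-valued, and the booster may adapt to them and to their exact statistics.

Let $S(X,\gamma,\varepsilon)$ be the least number of stages with which a sequential booster guarantees error at most $\varepsilon$, for every $\gamma$-margin instance and every linear $\gamma$-weak learner. Define $S_\parallel\le S$ in the same way for parallel boosters. Throughout, $L=\ln(1/\varepsilon)$ and $1/p+1/q=1$.

| Weak hypotheses | Booster | Stages |
|---|---|---|
| arbitrary Boolean (Freund, 1995; Long and Servedio, 2013) | filtering | $\Theta(L/\gamma^2)$ |
| linear on $\ell_2$ (this paper) | filtering | $\Theta(L/\gamma)$ |
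| linear on $\ell_q$, $2\le q<\infty$ (this paper) | filtering | $\Theta\big(L/\gamma+(L/\gamma^2)^{q/(q+2)}\big)$ |
| linear on any infinite-dimensional $X$, fixed $\varepsilon$ (this paper) | filtering | $\gamma^{-2p/(3p-2)+o(1)}$, $p=p(X^*)$ |
| linear on $\ell_2$, constant error (this paper) | reweighting, $N$ calls per stage | $\Theta(\min\{1/\gamma,\ 1+1/(\gamma^2\ln N)\})$ |

Table 1: Numbers of stages. The filtering bounds hold for both sequential and parallel boosters. Rows 2 and 3 assume $\gamma\le1/16$ and $e^{-1/\gamma}\le\varepsilon\le1/16$. Row 5 assumes at least $C/\gamma^2$ examples, for a constant $C$.

### 1.1 Relevant Prior Results

Karbasi and Larsen (2024), Lyu et al. (2024) and da Cunha et al. (2024) studied parallel boosters that may reweight a sample arbitrarily. The last of these papers nearly determines the tradeoff between stages and calls for worst-case Boolean classes of a given VC dimension. The lower bounds in this line do not cover Euclidean linear weak learners.

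Alon et al. (2023) showed that $\tilde O(1/\gamma)$ calls suffice for Boolean classes of constant VC dimension, using aggregation rules more complex than voting. Our upper bounds are independent of the dimension, and our Euclidean booster outputs a weighted vote. Prairie and Tan (2026) reduce the number of calls by running the weak learner on tuples of examples, which neither of our models permits.

Direct access to the data allows faster algorithms. Karmarkar et al. (2026) achieve depth $\tilde O(\gamma^{-2/3})$ using matrix-vector products with the data. Kornowski and Shamir (2024) show that deterministic algorithms need about that many products. A weak learner supplies much less: its answer may be nearly orthogonal to the gradient. We do not improve the best known parallel running time.

### 1.2 Our Results

#### 1.2.1 Positive Results

Theorem 3 boosts any Euclidean linear weak learner with $O(L/\gamma)$ calls. On a sample, the booster's own work takes polylogarithmic parallel time per stage. Boosting alone therefore attains the $1/\gamma$ dependence of Long and Servedio's algorithm.

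Theorems 6 and 7 give the upper bounds in rows 3 and 4. These two theorems count stages only. Their classifiers need not be halfspaces, and we claim no time or sample bounds for them.

#### 1.2.2 Negative Results

Theorem 9 matches these upper bounds against unlimited parallelism. In the ranges of Table 1, parallel calls thus save at most a constant factor in $\ell_q$, and at most a factor $\gamma^{-o(1)}$ in any infinite-dimensional Banach space. The exponent 2 of Freund and of Long and Servedio is correct exactly when $X^*$ has no type greater than 1.

Theorem 13 treats arbitrary reweighting. In that model, using $o(1/\gamma)$ stages for Euclidean margins is possible exactly when a stage may make $e^{\omega(1/\gamma)}$ calls.

## 2. A Booster Based on Orthogonalization

In this section $X$ is Euclidean, and we write $z=yx$.

**Theorem 3** *For every $T$, there is a sequential filtering booster that makes at most $T$ calls to any linear $\gamma$-weak learner and outputs a linear combination $w$ of the answers with*
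$$\|w\|\le T\qquad\text{and}\qquad \Pr_{\mathcal P}[w\cdot z\le1]\le4e^{-\gamma T/32}.$$
*Suppose that $\mathcal P$ is uniform on $m$ examples in $\mathbf R^n$, and that all inputs and answers have $b$-bit rational entries. Then $\Pr[w\cdot z\le1]\le\varepsilon$ can be reached in $O(\log(2/\varepsilon)/\gamma)$ iterations. Apart from at most one call, each iteration takes $\mathrm{polylog}(mnb/(\gamma\varepsilon))$ time on $\mathrm{poly}(mnb/(\gamma\varepsilon))$ processors.*

Ordinary boosters take steps of length about $\gamma$ in order to control second-order terms. Ours takes steps of constant length. Before each call it nearly removes the advantage of every direction already received, so the answer must contain a useful orthogonal direction. Along orthogonal directions, the second-order terms of any one example sum to a constant.

Correcting against all earlier hypotheses is the idea of totally corrective boosting (Warmuth et al., 2006). Siegel and Xu (2022) obtain improved rates from orthogonalization in greedy approximation. Our second-order accounting follows Cesa-Bianchi et al. (2007) and Steinhardt and Liang (2014). For Newton steps inside a small ball, see Carmon et al. (2020).

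### 2.1 The Basic Algorithm

The algorithm keeps a vector $w$ and a weight $\omega$ for each example. Let $\Pi$ be the orthogonal projection onto the span of the answers received so far.

**Algorithm $A_{\rm orth}$:** Set $\lambda=\gamma/2$, $w=0$ and $\omega\equiv1$. Repeat the following $T$ times.

1. For $D\propto\omega\mathcal P$, compute
$$g=\mathbf E_D[\Pi z],\quad H=\mathbf E_D[(\Pi z)(\Pi z)^{\top}],\quad d=(H+\lambda I)^{-1}g,\quad \kappa=g\cdot d.$$
2. Let $\theta=1$ if $\kappa\le\lambda/4$, and $\theta=\lambda/(8\kappa)$ otherwise. With $s=\theta d\cdot z$, set $w\leftarrow w+\theta d$ and $\omega\leftarrow\omega(1-s+s^2)$.
3. If $\kappa\le\lambda/4$, call the weak learner on $D'\propto\omega\mathcal P$ to get $v$. With $r=v-\Pi v$, set $w\leftarrow w+r/2$ and $\omega\leftarrow\omega(1-r\cdot z/2)$. Then update $\Pi$.

The vectors $d$ and $r$ lie in the span of the answers. Hence $\omega$, after scaling, is a legal filter.

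**Lemma 4** *In each iteration $\|\theta d\|\le1/2$, and $\mathbf E_{\mathcal P}\,\omega$ is multiplied by at most $1-\gamma/32$.*

**Proof** Since $d$ lies in the range of $\Pi$,
$$\kappa=\mathbf E_D(d\cdot z)^2+\lambda\|d\|^2 .$$
Thus $\|\theta d\|^2\le\theta^2\kappa/\lambda\le1/4$. Also $\mathbf E_Ds=\theta\kappa$ and $\mathbf E_Ds^2\le\theta^2\kappa$. Step 2 multiplies the total weight by $Z=\mathbf E_D[1-s+s^2]$, and
$$3/4\le Z\le1-\theta(1-\theta)\kappa .$$

If $\kappa>\lambda/4$, then $\theta<1/2$ and $\theta\kappa=\lambda/8$. So $Z\le1-\lambda/16=1-\gamma/32$.

Otherwise $\theta=1$, so $Z\le1$ and
$$Z\,\mathbf E_{D'}[\Pi z]=g-Hd+\mathbf E_D[s^2\Pi z]=\lambda d+\mathbf E_D[s^2\Pi z].$$
The right side has norm at most $\lambda/2+\lambda/4$, so $\|\mathbf E_{D'}\Pi z\|\le\lambda$. Therefore $\mathbf E_{D'}[r\cdot z]\ge\gamma-\lambda=\gamma/2$, and Step 3 multiplies the total weight by at most $1-\gamma/4$. ■

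**Lemma 5** *Every example always satisfies $\omega\ge\exp(-w\cdot z-1/4)$.*

**Proof** For $|a|\le1/2$ we have $1-a+a^2\ge e^{-a}$ and
$$1-a\ge e^{-a-a^2}.\tag{1}$$
Hence $\omega\ge\exp\big(-w\cdot z-\frac14\sum_r(r\cdot z)^2\big)$, where the sum is over the vectors $r$ used so far. These vectors are orthogonal and have norm at most 1. By Bessel's inequality the sum is at most 1. ■

An example with $w\cdot z\le1$ has weight at least $e^{-5/4}>1/4$. The final total weight is at most $e^{-\gamma T/32}$, and each iteration moves $w$ by at most 1. This proves the first part of Theorem 3.

### 2.2 Finite Precision and Parallel Time

At the end of each iteration, round every weight up to a multiple of $\tau=\gamma\varepsilon/256$. This preserves Lemma 5. By Lemma 4, the mean weight after $t$ iterations is at most
$$e^{-\gamma t/32}+32\tau/\gamma=e^{-\gamma t/32}+\varepsilon/8.$$
So $T=\lceil(32/\gamma)\ln(8/\varepsilon)\rceil$ iterations suffice, and every stored weight is a multiple of $\tau$ that is at most $2m$.

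The proof of Lemma 4 shows that each $r$ is nonzero. The matrix $V$ of answers therefore has independent columns, and $\Pi=V(V^\top V)^{-1}V^\top$.

An iteration performs a constant number of matrix operations on the sample, on $V$ and on the stored weights. The vector $w$ is only accumulated. All numbers thus have polynomially many bits. Exact rational matrix multiplication and inversion take polylogarithmic time on polynomially many processors (Csanky, 1976; Borodin et al., 1983). This completes the proof of Theorem 3.

## 3. Boosters for Other Norms

Orthogonality was useful because it made most of each new hypothesis predictable from the old ones. In other spaces we use nonlinear predictions.

### 3.1 The Spaces $\ell_q$

**Theorem 6** *Let $X=\ell_q$ with $2\le q<\infty$. For every $T\ge1$, some $T$-stage sequential filtering booster has error at most*
$$\exp\big(-\min\{\gamma T/8,\ \gamma^2T^{1+2/q}/16\}\big).$$
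*Hence $S(\ell_q,\gamma,\varepsilon)\le\big\lceil\max\{8L/\gamma,\ (16L/\gamma^2)^{q/(q+2)}\}\big\rceil$.*

**Proof** Given answers $v_1,\dots,v_t$, let $\hat x_t$ be the point of least norm at which they take the same values as at $x$. Put $\hat x_0=0$. The point $\hat x_t$ depends on $x$ only through these values, and $\|\hat x_t\|\le1$. Define
$$\delta_t=\tfrac12\big(v_t(x)-v_t(\hat x_{t-1})\big)=\tfrac12v_t(\hat x_t-\hat x_{t-1})\in[-1,1].$$

Clarkson's inequality states that
$$\|(a+b)/2\|^q+\|(a-b)/2\|^q\le(\|a\|^q+\|b\|^q)/2.$$
The midpoint of $\hat x_t$ and $\hat x_{t-1}$ satisfies the constraints defining $\hat x_{t-1}$, so its norm is at least $\|\hat x_{t-1}\|$. It follows that $|\delta_t|^q\le(\|\hat x_t\|^q-\|\hat x_{t-1}\|^q)/2$. Summing and applying Hölder's inequality gives, for every example,
$$\sum_{t\le T}\delta_t^2\le Q:=T^{1-2/q}.\tag{2}$$

Let $\eta=\min\{1/2,\ \gamma T/(4Q)\}$ and $\omega_0\equiv1$. Stage $t$ has three steps.

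1. Choose $u_t\in B_{X^*}$ minimizing $\phi(u)=\ln\mathbf E[\omega_{t-1}e^{-y\,u(\hat x_{t-1})}]$. A minimizer exists by weak compactness.
2. Put $\omega'=\omega_{t-1}e^{-y\,u_t(\hat x_{t-1})}$, and obtain $v_t$ by calling the weak learner on $D'\propto\omega'\mathcal P$.
3. Put $\omega_t=\omega'(1-\eta y\delta_t)$.

The final classifier is the sign of $F=\sum_t\big(u_t(\hat x_{t-1})+\eta\delta_t\big)$.

Let $g=\mathbf E_{D'}[y\hat x_{t-1}]$, the negative gradient of $\phi$ at $u_t$. Optimality over the ball gives $u_t(g)=\|g\|$. Convexity then gives $\phi(0)\ge\phi(u_t)+\|g\|$. Moreover $\mathbf E_{D'}[y\delta_t]\ge(\gamma-\|g\|)/2$. Hence
$$\mathbf E\,\omega_t\le e^{-\|g\|-\eta(\gamma-\|g\|)/2}\,\mathbf E\,\omega_{t-1}\le e^{-\eta\gamma/2}\,\mathbf E\,\omega_{t-1}.$$
By (1) and (2), $\omega_T\ge e^{-yF-\eta^2Q}$. Therefore
$$\Pr[yF\le0]\le e^{\eta^2Q-\eta\gamma T/2}\le e^{-\eta\gamma T/4},$$
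which is the stated bound. ■

### 3.2 General Banach Spaces

The space $X^*$ has *type* $p\in[1,2]$ with constant $C$ if every finite sequence in $X^*$ satisfies
$$\mathbf E\Big\|\sum_i\epsilon_iv_i\Big\|\le C\Big(\sum_i\|v_i\|^p\Big)^{1/p},$$
where the $\epsilon_i$ are independent uniform signs. Every space has type 1. Let $p(X^*)$ be the supremum of the types of $X^*$.

**Theorem 7** *If $X^*$ has type $p$ with constant $C$, then some $T$-stage sequential filtering booster has error $O\big(\gamma^{-1}T^{-1/2-1/q}\log(2T)\big)$. The implied constant depends only on $p$ and $C$.*

Uniform convexity is no longer available. We replace it by the following lemma, proved in Appendix A. Its proof uses predictions that depend on future hypotheses. This is harmless, because the booster never computes them.

**Lemma 8** *Under the same assumption, fix $v_1,\dots,v_T\in B_{X^*}$ and a finitely supported random $x\in B_X$. Put $h_t=v_t(x)$ and $\Delta_t=h_t-\mathbf E[h_t\mid h_1,\dots,h_{t-1}]$. Then*
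$$\sum_t\mathbf E\Delta_t^2=O\big(T^{1-2/q}\log^2(2T)\big).$$

**Proof of Theorem 7** Let $\mu_t=\mathbf E[y\mid h_1,\dots,h_t]$. In stage $t$ use the filter $(1-y\mu_{t-1})/2$. This balances the labels within each cell, as in Kearns and Mansour (1996). If the filter has mean zero, the label is already determined and we stop.

Output the sign of $\mu_T$, and let $\varepsilon$ be its error. Since $\mathbf E\mu_t^2$ is nondecreasing, every $t\le T$ satisfies
$$2\varepsilon=\mathbf E[1-|\mu_T|]\le\mathbf E[1-\mu_{t-1}^2].$$
The weak learner's guarantee now gives
$$2\gamma\varepsilon\le\mathbf E[(y-\mu_{t-1})h_t]=\mathbf E[(y-\mu_{t-1})\Delta_t]=\mathbf E[(\mu_t-\mu_{t-1})\Delta_t].$$
Sum over $t$ and apply Cauchy–Schwarz, using $\sum_t\mathbf E(\mu_t-\mu_{t-1})^2\le1$. The result is $2\gamma\varepsilon T\le(\sum_t\mathbf E\Delta_t^2)^{1/2}$. The functionals received do not depend on the individual point $x$, so Lemma 8 completes the proof. ■

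## 4. Lower Bounds for Parallel Boosting

### 4.1 Filtering with Unlimited Parallelism

**Theorem 9** *Let $X$ be infinite-dimensional, let $p=p(X^*)$, and let $\gamma\le1/16$. Read $q/(q+2)$ as 1 when $q=\infty$.*

*(a) For $0<\varepsilon<1/2$,*
$$S_\parallel(X,\gamma,\varepsilon)\ge\Big(\frac{1-2\varepsilon}{4\gamma}\Big)^{2q/(q+2)}.$$

*(b) For $e^{-1/\gamma}\le\varepsilon\le1/16$,*
$$S_\parallel(X,\gamma,\varepsilon)\ge\max\Big\{\frac{L}{32\gamma},\ \Big(\frac{L}{128\gamma^2}\Big)^{q/(q+2)}\Big\}.$$

Since $p(\ell_p)=p$ for $p\le2$, part (b) and Theorem 6 give rows 2 and 3 of Table 1, with absolute constants.

For row 4, note that $2q/(q+2)=2p/(3p-2)$. Combine part (a) with Theorem 7, applied to types approaching $p(X^*)$. For fixed $\varepsilon\in(0,1/2)$, both $S$ and $S_\parallel$ are then $\gamma^{-2p/(3p-2)+o(1)}$ as $\gamma\to0$.

The proof of Theorem 9 uses two lemmas. The first isolates the induction of Long and Servedio (2013, Lemma 20).

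**Lemma 10** *Suppose that a $\gamma$-margin instance and $v_1,\dots,v_T\in B_{X^*}$ satisfy*
$$\mathbf E[y\,v_t(x)\mid y,v_1(x),\dots,v_{t-1}(x)]=\gamma\qquad(t\le T).\tag{3}$$
*Then some linear $\gamma$-weak learner gives every $T$-stage parallel booster only answers among $v_1,\dots,v_T$.*

**Proof** The weak learner returns the first $v_t$ with advantage at least $\gamma$, or the target $w$ if there is none. Suppose all answers before stage $t$ are among $v_1,\dots,v_{t-1}$. By (3), $v_t$ has advantage exactly $\gamma$ under every filter available in stage $t$. So all answers in that stage are among $v_1,\dots,v_t$. ■

The second lemma lets us specify instances by coordinates.

**Lemma 11** *Let $X$ be infinite-dimensional, and let $p$ be either 2 or $p(X^*)$. For every $T$ there are $u_0,\dots,u_T\in X^*$ with the following properties.*

- *$\|\sum_jc_ju_j\|\le\|c\|_p$ for all $c\in\mathbf R^{T+1}$.*
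- *Every $\xi\in\mathbf R^{T+1}$ with $\|\xi\|_q\le1/3$ equals $(u_0(x),\dots,u_T(x))$ for some $x\in B_X$.*

**Proof** Every infinite-dimensional Banach space $Y$ contains almost isometric copies of $\ell_p^{T+1}$, both for $p=2$ (Dvoretzky, 1961) and for $p=p(Y)$ (Maurey and Pisier, 1976). So we can choose $u_j\in X^*$ with
$$\|c\|_p/2\le\Big\|\sum_jc_ju_j\Big\|\le\|c\|_p.$$
The image of $B_X$ under $(u_0,\dots,u_T)$ is convex, and its support function is the middle expression. Its closure therefore contains the $\ell_q$ ball of radius $1/2$. The image itself then contains the interior of that ball. ■

**Proof of Theorem 9** Suppose a $T$-stage parallel booster guarantees error at most $\varepsilon$. We use two instances. In both, $y$ is uniform and $\xi_0=\gamma y$, so $u_0$ has margin $\gamma$. In particular $T\ge1$.

*A dense instance.* This is a rescaling of Long and Servedio's construction. Apply Lemma 11 with $p=p(X^*)$. Put
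$$a=T^{-1/q}/4,\qquad \beta=\gamma/a=4\gamma T^{1/q},$$
and assume for now that $\beta\le1$. Let $\xi_t=ayb_t$ for $1\le t\le T$, where the $b_t$ are signs of mean $\beta$, independent of each other and of $y$. Then $\|\xi\|_q\le\gamma+1/4\le1/3$, and $v_t=u_t$ satisfies (3).

By Lemma 10, the classifier sees only $\xi_1,\dots,\xi_T$. The laws of this vector under the two labels have Bhattacharyya coefficient $(1-\beta^2)^{T/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-\beta^2)^T}$. Thus
$$\varepsilon\ge\frac{1-\sqrt{1-(1-\beta^2)^T}}2\ge\max\Big\{\frac{1-\beta\sqrt T}2,\ \frac{(1-\beta^2)^T}4\Big\}.\tag{4}$$
So $\beta\sqrt T\ge1-2\varepsilon$. This inequality also holds when $\beta>1$, and it rearranges to (a).

*A sparse instance.* Assume the hypotheses of (b), and suppose that $T\le L/(32\gamma)$. Then $T\le1/(32\gamma^2)$. Apply Lemma 11 with exponent 2.

Draw $J\in\{1,\dots,T+1\}$ independently of $y$, with $\Pr[J>t]=(1-8\gamma)^t$ for $t\le T$. For $1\le t\le T$, let $\xi_t=y/4$ if $J=t$, and $\xi_t=0$ otherwise. Then $\|\xi\|_2\le1/3$. Define
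$$v_t=\tfrac12u_t+4\gamma\sum_{1\le s<t}u_s .$$
We have $\|v_t\|^2\le1/4+16\gamma^2T\le1$.

The value $y\,v_t(x)$ is $\gamma$ if $J<t$, is $1/8$ if $J=t$, and is $0$ if $J>t$. Its conditional mean given $(y,\min\{J,t\})$ is therefore $\gamma$. That pair determines the values of $v_1,\dots,v_{t-1}$, so (3) holds.

When $J>T$, all of $v_1,\dots,v_T$ vanish at $x$. By Lemma 10 the error is at least
$$\tfrac12(1-8\gamma)^T\ge\tfrac12e^{-16\gamma T}\ge\tfrac12\sqrt\varepsilon>\varepsilon,$$
a contradiction. Hence $T>L/(32\gamma)$.

*Combining the instances.* If $\beta\le1/2$, then (4) gives $\varepsilon\ge e^{-2\beta^2T}/4$. Since $L\ge\ln16$, this implies $\beta^2T\ge L/4$. If $\beta>1/2$, then $\beta^2T>T/4>L/(128\gamma)\ge L/8$. In both cases
$$16\gamma^2T^{1+2/q}=\beta^2T\ge L/8,$$
which completes (b). ■

### 4.2 Arbitrary Reweighting of a Sample

A filter cannot single out individual examples. The following version of the model of Karbasi and Larsen (2024) removes that restriction.

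**Definition 12 (Reweighting booster)** *The support of a Euclidean $\gamma$-margin instance is indexed by a finite set $I$. The booster receives the indices and labels of $m$ independent examples, but not their feature vectors. In each stage it submits at most $N$ arbitrary distributions on the sample. For each one it receives the answer $v$ and the whole table $(v\cdot x_i)_{i\in I}$. It may be randomized, and it outputs any labeling of $I$.*

The feature vectors are withheld because a booster that had them could ignore the weak learner.

**Theorem 13** *There are constants $c,C>0$ such that the following hold for all $\gamma\le c$ and $N\ge2$.*

*(a) For every $m$, a reweighting booster with at most $c\min\{1/\gamma,\ 1/(\gamma^2\ln N)\}$ stages has expected error at least $2/5$ for some instance and some linear $\gamma$-weak learner.*

*(b) For $m\ge C/\gamma^2$, some reweighting booster with at most $C\min\{1/\gamma,\ 1+1/(\gamma^2\ln N)\}$ stages has error at most $1/10$ with probability at least $9/10$, for every instance and every linear $\gamma$-weak learner.*

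We prove (a) here and (b) in Appendix B. Random hypotheses with a small bias also underlie the lower bounds of Lyu et al. (2024) and da Cunha et al. (2024). Here the norm constraint forces their values to be small, and this is what lets them survive exponentially many queries.

**Proof of (a)** Let the booster have $T\ge1$ stages. (With no stages, uniformly random labels suffice.) Set
$$a^{-2}=\max\{2T,\ 8\ln(100TN)\},\qquad\beta=2\gamma/a .$$
Since $a^{-2}\le40T+8\ln N$, a small enough $c$ ensures $T\beta^2\le1/100$.

Let $|I|=100m$, with the uniform distribution. Choose independent uniform labels $y_i$ and independent signs $b_{it}$ of mean $\beta$. With orthonormal vectors $e_0,\dots,e_T$ and $(f_i)_{i\in I}$, put
$$x_i=y_i\Big(\gamma e_0+a\sum_{t=1}^Tb_{it}e_t+\tfrac12f_i\Big).$$
Then $\|x_i\|\le1$, and $e_0$ has margin $\gamma$. The weak learner answers a distribution $D=(D_i)$ as follows.

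- If $\|D\|_2\ge2\gamma$, it returns $\sum_iD_if_i/\|D\|_2$, whose advantage is $\|D\|_2/2\ge\gamma$.
- Otherwise it returns the first of $e_1,\dots,e_T$ with advantage at least $\gamma$, or $e_0$ if there is none.

An answer of the first kind vanishes off the sample. Its table is determined by the query and the sample labels.

Consider a modified run. In stage $t$, the second rule returns $e_t$ whenever none of $e_1,\dots,e_{t-1}$ qualifies. In this run the queries of stage $t$ are independent of $(b_{it})_{i\in I}$.

For a query with $\|D\|_2<2\gamma$, the advantage $a\sum_iD_ib_{it}$ of $e_t$ has mean $2\gamma$. By Hoeffding's inequality it is below $\gamma$ with probability at most
$$\exp\Big(-\frac{\gamma^2}{2a^2\|D\|_2^2}\Big)\le e^{-1/(8a^2)}\le\frac1{100TN}.$$
So the real and modified runs agree with probability at least $0.99$.

In the modified run, the only information about the label of an unsampled index $i$ is $(y_ib_{it})_{t\le T}$. By the calculation in (4), that label is predicted wrongly with probability at least $(1-\beta\sqrt T)/2\ge0.45$. At least $99\%$ of the indices are unsampled. The expected error of the real run is thus at least $0.99\cdot0.45-0.01>2/5$. Some fixed choice of the labels and signs attains this bound. ■

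## 5. Conclusion

For Euclidean margins, the $1/\gamma$ rate that Long and Servedio obtained by acceleration is also the exact rate of black-box boosting. Improving on it requires exponentially many calls per stage, or more access to the problem than our models provide. Their $1/\gamma^2$ bound is the endpoint of a family of rates indexed by Rademacher type.

We have not determined which of the rates in Section 3 can be attained with efficient stages and halfspace outputs. Our lower bounds concern boosters only. They do not settle Long and Servedio's question of whether some other algorithm learns large-margin halfspaces in polylogarithmic time with polynomially many processors.

## Appendix A. Proof of Lemma 8

If $p=1$, the sum is at most $T$, so assume $p>1$. Let $K\subseteq[-1,1]^T$ be the finite set of possible vectors $(h_1,\dots,h_T)$. We count shattered sets as in Alon et al. (1997), and use the count to make predictions as in Alon et al. (2021).

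Fix $\sigma=2^{-j}\le1$, and let $\Gamma$ be the set of multiples of $\sigma$ in $[-1,1]$. Consider pairs $(A,r)$ with $A\subseteq\{1,\dots,T\}$ and $r\in\Gamma^A$. A set $K'\subseteq K$ *shatters* $(A,r)$ if, for every choice of signs $(\epsilon_t)_{t\in A}$, some $h\in K'$ has $\epsilon_t(h_t-r_t)\ge\sigma$ for all $t\in A$.

Summing over $t$ and averaging over the signs shows that a shattered pair satisfies
$$\sigma|A|\le\mathbf E\Big\|\sum_{t\in A}\epsilon_tv_t\Big\|\le C|A|^{1/p}.$$
Thus $|A|\le(C/\sigma)^q$. Since $|\Gamma|\le3/\sigma$, the set $K$ shatters at most $2^{M_\sigma}$ pairs, where
$$M_\sigma=(C/\sigma)^q\log_2(4T/\sigma).$$

Let $n_t(K')$ count the pairs shattered by $K'$ with $A\subseteq\{t,\dots,T\}$, including the empty pair. Given $h_1,\dots,h_{t-1}$, let $K'$ consist of the vectors in $K$ with this prefix. Let $K'_a$ consist of those whose next coordinate is $a$. Predict for $h_t$ a value $\pi_t$ that maximizes $n_{t+1}(K'_a)$ over $a$.

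If two possible values satisfy $b-a\ge3\sigma$, then
$$n_t(K')\ge n_{t+1}(K'_a)+n_{t+1}(K'_b).$$
Indeed, a pair shattered by either subset is shattered by $K'$. A pair shattered by both yields a further pair, obtained by adding $t$ with a threshold in $\Gamma\cap[a+\sigma,b-\sigma]$.

So the count never increases as coordinates are revealed. It is at least halved whenever $|h_t-\pi_t|\ge3\sigma$, and it ends at 1. Every vector in $K$ therefore has at most $M_\sigma$ such mistakes.

Let $h_t'$ be a conditionally independent copy of $h_t$ given $h_1,\dots,h_{t-1}$. Then $\mathbf E\Delta_t^2=\frac12\mathbf E(h_t-h_t')^2$, and
$$\sum_t\Pr[|h_t-h_t'|\ge6\sigma]\le2\sum_t\Pr[|h_t-\pi_t|\ge3\sigma]\le2M_\sigma .$$
Choose a power of two $\sigma_0\in(T^{-1/q}/2,\ T^{-1/q}]$. Summing over the powers of two $\sigma\in[\sigma_0,1]$ gives
$$\sum_t\mathbf E\Delta_t^2\le18T\sigma_0^2+144\sum_\sigma\sigma^2M_\sigma .$$
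The last sum has $O(\log(2T))$ terms. Since $q\ge2$, each is $O(T^{1-2/q}\log(2T))$. ■

## Appendix B. Proof of Theorem 13(b)

We use the standard margin bound (Mohri et al., 2018, Chapter 5). For fixed $\rho>0$, with probability at least $1-\delta$, every $w$ with $\|w\|\le1$ has error at most
$$\frac{\#\{i\le m:\ w\cdot z_i\le\rho\}}m+\frac2{\rho\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$
Take $\delta=1/20$. It then suffices to find, with probability $19/20$, a vector in the unit ball with margin $\Omega(\gamma)$ on all but $1/20$ of the sample.

If $\ln N<1/\gamma$, the vector $w/T$ from Theorem 3 does this with $T=O(1/\gamma)$. Now assume $\ln N\ge1/\gamma$. We adapt the subsampling method of da Cunha et al. (2024).

Let $U$ be uniform on the sample. For a set $A$ of answers, consider the distributions under which every $v\in A$ has advantage at most $\gamma/4$. Let $k(A)$ be the minimum of $\mathrm{KL}(D\|U)$ over these distributions, attained at $D_A$. Put $k(A)=\infty$ if there are none.

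For $A\subseteq A'$ with $k(A')<\infty$, the Pythagorean inequality (Csiszár, 1975) states that
$$\mathrm{KL}(D_{A'}\|D_A)\le k(A')-k(A).\tag{5}$$
By (5) and Pinsker's inequality, adding a hypothesis with advantage at least $\gamma/2$ under $D_A$ increases $k$ by at least $\gamma^2/32$.

Put $s=\lceil8/\gamma^2\rceil$, $\kappa=(\ln N)/(8s)$ and $R=\lceil32\kappa/\gamma^2\rceil=O(\ln N)$. A stage that begins with the set $A$ draws $R$ batches of $\lfloor N/R\rfloor$ independent $s$-tuples from $D_A$. It submits the empirical distribution of every tuple.

The booster then examines the batches in order, maintaining a set $A'\supseteq A$. It ends the stage once $k(A')\ge k(A)+\kappa$. Until then, it adds from each batch an answer with advantage at least $\gamma/2$ under $D_{A'}$. If every batch examined contains such an answer, the stage increases $k$ by at least $\kappa$.

Call a tuple *good* if its mean of $z$ is within $\gamma/2$ of $\mathbf E_{D_{A'}}z$. The answer to a good tuple has the required advantage. By Chebyshev's inequality, a tuple drawn from $D_{A'}$ is good with probability at least $1/2$. Let $\pi$ be the corresponding probability for a tuple drawn from $D_A$. Data processing and (5) give
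$$s\kappa\ge\tfrac12\ln(1/\pi)-\ln2,$$
so $\pi\ge N^{-1/4}/4$. Given $A$, the current batch is independent of $A'$. For small enough $c$, it therefore lacks a good tuple with probability at most $e^{-\sqrt N}$.

Start from $A=\emptyset$ and stop once $k(A)>\ln20$. This takes $O(1+1/\kappa)=O(1+1/(\gamma^2\ln N))$ stages. There are $O(\ln^2N)$ batches in all, so the failure probability is below $1/20$.

Every distribution $D\le20U$ has $\mathrm{KL}(D\|U)\le\ln20$. So under each such $D$, some member of the final set $A$ has advantage greater than $\gamma/4$. By the minimax theorem, one convex combination $w$ of $A$ has advantage greater than $\gamma/4$ under all of them. Hence fewer than $m/20$ sample points have $w\cdot z\le\gamma/4$. ■

## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44(4), 1997.

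N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proc. FOCS*, 2021.

N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *TheoretiCS*, 2, 2023.

A. Borodin, S. Cook, and N. Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control*, 58, 1983.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *Proc. NeurIPS*, 2020.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Computing*, 5(4), 1976.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1), 1975.

A. da Cunha, M. M. Høgsgaard, and K. G. Larsen. Optimal parallelization of boosting. In *Proc. NeurIPS*, 2024.

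A. Dvoretzky. Some results on convex bodies and Banach spaces. In *Proc. International Symposium on Linear Spaces*, 1961.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. In *Proc. ALT*, 2024.

I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. In *Proc. STOC*, 1996.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

P. M. Long and R. A. Servedio. Algorithms and hardness results for parallel large margin learning. *JMLR*, 14, 2013.

X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. In *Proc. SODA*, 2024.

B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 58, 1976.

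M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

A. Prairie and L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791, 2026.

R. A. Servedio. PAC analogues of Perceptron and Winnow via boosting the margin. *Machine Learning*, 47, 2002.

R. A. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 4, 2003.

J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Information Theory*, 68(5), 2022.

J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In *Proc. ICML*, 2014.

M. K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *Proc. ICML*, 2006.
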